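# EXACT CONSISTENCY THRESHOLDS FOR ESTIMATING THE BEST $L^2$-APPROXIMATION OF A DENSITY BY STEP FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Ferger and Venz estimate the best $L^2$-approximation of a density $f$ by a step function with $d$ jumps, keeping the estimated jumps more than $\delta_n\to0$ apart. For every square-integrable $f$ on a compact interval that is not a step function with fewer than $d$ jumps, we compute the critical value of $\liminf n^2\delta_n$ for weak consistency. Above this value consistency is strong if a boundary moment of $f$ is finite. The case of an infinite moment is treated as well. When all cells are longer than $\delta_n$, we also prove a logarithm-free oracle inequality and show that, for $d=d_n\to\infty$, $L^2$-consistency holds if and only if $d_n=o(n^2\delta_n)$.

*Keywords:* density estimation, step functions, unbounded densities, close pairs, Carleson embedding, oracle inequality

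*Classification:* 62G07, 62G20, 60F15

## 1. INTRODUCTION

Consider independent observations $X_1,X_2,\dots$ with distribution function $F$ and density $f$ on a compact interval, which we rescale to $[0,1]$. The object to be estimated is a step function with $d$ jumps that is closest to $f$ in the $L^2$-norm $\|\cdot\|$. This problem makes sense precisely when $\|f\|<\infty$, which we assume throughout.

Ferger and Venz [3] estimate the jump positions by least squares. They require either the inner cells (type I) or all cells (type II) to be longer than $\delta_n=n^{-2\beta}$, where $0<\beta<1$. Their main result [3, Theorem 3.1] gives weak consistency for type I and strong consistency for type II. It assumes that $f$ is bounded away from zero and infinity and that the best approximation is unique and well-separated.

We assume only that $f$ is not a step function with fewer than $d$ jumps, and we allow any sequence $\delta_n\to0$. Let $\|f\|^2-V_k$ be the squared distance from $f$ to the step functions with at most $k$ jumps. We show that weak consistency holds if $\liminf n^2\delta_n$ is larger than
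$$c_d:=\max_{1\le s\le d/2}\frac{4s}{V_d-V_{d-s}}\qquad(c_1:=0),\tag{1}$$
and fails if it is smaller. Above this threshold, the type I estimator is strongly consistent if and only if
$$\Lambda(f):=\int_0^1\frac{f(x)}{\sqrt{\min(x,1-x)}}\,dx<\infty .$$
For type II an infinite $\Lambda(f)$ can only raise the threshold for strong consistency, and only for odd $d$. We compute that threshold too.

The constant (1) reflects a competition. A cell of length $c/n^2$ containing two observations adds $4/c$ to the empirical criterion, but uses up one jump. The main step is to show that no larger gain occurs, at any scale and for any $f\in L^2$. We do this with the dyadic Carleson embedding theorem.

Section 2 introduces the estimators, and section 3 contains the main theorem. In section 4 the number of jumps may grow with $n$, and we prove an oracle inequality for type II. Section 5 gives two examples.

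## 2. BEST APPROXIMATING STEP FUNCTIONS AND THEIR ESTIMATORS

Intervals are of the form $I=(x,y]$. We write $|I|$, $F(I)$ and $F_n(I)$ for length, probability and empirical probability, and we extend $f$ by zero. The letter $C$ denotes universal constants. We often use that
$$F(I)\le |I|^{1/2}\|f\mathbf 1_I\|,\qquad \|f\mathbf 1_I\|\to0\ \text{ uniformly as }|I|\to0.\tag{2}$$

Let $\Delta_k=\{t:0<t_1<\dots<t_k<1\}$, with closure $\bar\Delta_k$, and put $t_0=0$, $t_{k+1}=1$. We call $t_1,\dots,t_k$ *knots* and $I_i=(t_i,t_{i+1}]$, $0\le i\le k$, *cells*. Omitting empty cells, define
$$f_t=\sum_i\frac{F(I_i)}{|I_i|}\mathbf 1_{I_i},\qquad M(t)^2=\|f_t\|^2=\sum_i\frac{F(I_i)^2}{|I_i|}.$$
Replacing $F$ by $F_n$ gives the histogram $f_{n,t}$ and $M_n(t)=\|f_{n,t}\|$. Since $f_t$ is an orthogonal projection of $f$, we have $\|f-f_t\|^2=\|f\|^2-M(t)^2$. Thus $V_k=\sup_{\bar\Delta_k}M^2$ and $V_0=1$. Let $T_k\subseteq\bar\Delta_k$ be the set of maximizers. Our assumption for fixed $d$ is:

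**(A)** $f$ is not almost everywhere equal to a step function with fewer than $d$ jumps.

**Proposition 2.1.** Under (A), $V_0<V_1<\dots<V_d$. For $1\le k\le d$, the function $M$ is continuous on $\bar\Delta_k$, and $T_k$ is a nonempty compact subset of $\Delta_k$. Every neighbourhood of a knot of a point of $T_k$ has positive probability.

*Proof.* Continuity follows from (2), so $T_k$ is nonempty and compact. For $t\in T_{k-1}$, (A) provides a cell on which $F$ is not affine. Splitting this cell at a point where $F$ differs from its chord strictly increases $M$. Hence $V_{k-1}<V_k$. As $M^2\le V_{k-1}$ on $\partial\Delta_k$, we obtain $T_k\subseteq\Delta_k$.

Suppose that $F$ is constant near a knot $u_i$ of $u\in T_k$. As a function of this knot $x$, $M^2$ is locally a constant plus $p^2/(x-u_{i-1})+q^2/(u_{i+1}-x)$, where $p,q$ are the probabilities of the adjacent cells. Unless $p=q=0$, this function is strictly convex and has no local maximum. If $p=q=0$, deleting $u_i$ leaves $M$ unchanged, which contradicts $V_{k-1}<V_k$. □

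If (A) fails, then $V_{d-1}=V_d$. So (A) is exactly the well-separation condition of [3], without uniqueness.

Let $0<\delta_n<1/(d+1)$. The two domains of maximization are
$$\Delta_{n,d}=\{t\in\Delta_d:\ t_{i+1}-t_i>\delta_n,\ 1\le i\le d-1\}\qquad\text{(type I)},$$
$$\Delta_{n,d}=\{t\in\Delta_d:\ t_{i+1}-t_i>\delta_n,\ 0\le i\le d\}\qquad\text{(type II)}.$$
The estimator $\tau_n$ is any measurable point of $\Delta_{n,d}$ with
$$M_n(\tau_n)^2\ge\sup_{t\in\Delta_{n,d}}M_n(t)^2-n^{-2}.\tag{3}$$
The supremum is a.s. finite. By right-continuity it may be taken over rational points, so such a $\tau_n$ exists. A supremizer, as used in [3], lies within $1/n$ of a point satisfying (3). Theorem 3.1 therefore applies to supremizers too.

## 3. THRESHOLDS FOR WEAK AND STRONG CONSISTENCY

In this section $d$ is fixed. Put $\rho_n=\operatorname{dist}(\tau_n,T_d)$. We call $\tau_n$ *weakly* or *strongly consistent* if $\rho_n\to0$ in probability or a.s., respectively. Besides (1) we need
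$$\tilde c_d:=\begin{cases}c_d,& d\text{ even},\\[2pt] \max\Big\{c_d,\ \dfrac{2d-1}{V_d-V_{(d-1)/2}}\Big\},& d\text{ odd}.\end{cases}$$

**Theorem 3.1.** Let $f\in L^2$ satisfy (A), let $\delta_n\to0$, and put $c=\liminf n^2\delta_n\in[0,\infty]$.

**(a)** For both types, $\tau_n$ is weakly consistent if $c>c_d$ and is not weakly consistent if $c<c_d$. If $T_1,\dots,T_{d-1}$ are finite, then $\tau_n$ is weakly consistent if and only if $c\ge c_d$.

**(b)** If $\Lambda(f)<\infty$ and $c>c_d$, then $\tau_n$ is strongly consistent for both types.

**(c)** Let $\Lambda(f)=\infty$. For type I, $P(\rho_n\to0)=0$. For type II, $\tau_n$ is strongly consistent if $c>\tilde c_d$ and is not strongly consistent if $\limsup n^2\delta_n<\tilde c_d$.

The sequences in [3] have $c=\infty$. Hence both assertions of [3, Theorem 3.1] hold without any bounds on $f$. For bounded $f$, part (b) upgrades the weak consistency proved there to strong consistency.

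The proof in [3] rests on uniform convergence of $M_n$ to $M$. For finite $c$, cells of length of order $n^{-2}$ make contributions that do not vanish, and we have to count the observations in them. We prepare this in five lemmas. Put
$$\nu_n(I)=n\{F_n(I)-F(I)\},\qquad S_n(J)=\sup_{I\subseteq J}|\nu_n(I)|.$$

**Lemma 3.2.** For an interval $J$ and $\mu=nF(J)$,
$$\mathbb E S_n(J)^2\le C\mu,\qquad \mathbb E(S_n(J)-2)_+^p\le C\mu^3\quad(p=2,6).$$

*Proof.* Let $N=nF_n(J)$. If $\mu\le1$, both bounds follow from $S_n(J)\le\max(N,\mu)$ and $P(N=m)\le\mu^m/m!$.

Let $\mu>1$. Given $N$, the observations in $J$ form a sample from the conditional law on $J$. Hence $S_n(J)\le|N-\mu|+2Y$, where $Y$ is $N$ times the Kolmogorov distance of that sample from its law. The Dvoretzky–Kiefer–Wolfowitz inequality [6] states that $P(Y>y\mid N)\le2e^{-2y^2/N}$. Therefore
$$\mathbb ES_n(J)^6\le C(\mathbb E|N-\mu|^6+\mathbb EN^3)\le C\mu^3.$$
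This implies all the assertions for $\mu>1$. □

A *block* is an interval $(i2^{-j},(i+2)2^{-j}]$ with $j\ge0$ and $i\in\mathbb Z$. Every interval $I\subseteq(0,1]$ lies in a block $J(I)$ with $|J(I)|<4|I|$. Sums over $J$ extend over all blocks.

**Lemma 3.3.** Let $\phi(x)=\min(x,x^3)$. For every $\lambda>0$,
$$\sum_J\frac{F(J)^3}{|J|^{3/2}}\le C\|f\|^3,\qquad \sum_J\frac{\phi(\lambda F(J))}{|J|}\le C\lambda^2\|f\|^2.$$

*Proof.* A block has two dyadic halves, each dyadic interval of length at most one is a half of two blocks, and $\phi(x+y)\le8\phi(x)+8\phi(y)$. So it suffices to prove the bounds for sums over dyadic intervals $Q$ of length at most one.

We use the dyadic Carleson embedding theorem (see, e.g., [7]). If $w_Q\ge0$ and $\sum_{Q\subseteq R}w_Q\le A|R|$ for all dyadic $R$, then
$$\sum_Qw_Q\big(F(Q)/|Q|\big)^2\le4A\|f\|^2.\tag{4}$$
Indeed, the intervals with $F(Q)/|Q|>y$ have total weight at most $A|\{f^*>y\}|$, where $f^*$ is the dyadic maximal function. Integration against $2y\,dy$ and Doob's inequality $\|f^*\|\le2\|f\|$ give (4).

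For the first bound take $w_Q=F(Q)|Q|^{1/2}$. By (2),
$$\sum_{Q\subseteq R}w_Q=F(R)|R|^{1/2}\sum_{m\ge0}2^{-m/2}\le4\|f\|\,|R|.$$

For the second take $w_Q=|Q|\psi(\lambda F(Q))$, where $\psi(x)=\min(x,1/x)$, so that $\phi(x)=x^2\psi(x)$. For $k\in\mathbb Z$ consider the family of all $Q\subseteq R$ with $2^k<\lambda F(Q)\le2^{k+1}$. No member contains two disjoint members. The members inside a maximal one are therefore nested, and the lengths in the family sum to at most $2|R|$. On this family $\psi(\lambda F(Q))\le2^{1-|k|}$. Summing over $k$ shows that (4) applies with $A=12$. □

**Lemma 3.4.** For every $f\in L^2$,
$$\sup_{I\subseteq(0,1]}\frac{(|\nu_n(I)|-2)_+}{n\sqrt{|I|}}\to0\quad\text{a.s.}$$

*Proof.* The sequence $(S_n(J))_{n\ge1}$ is a supremum of absolute values of martingales, hence a submartingale. Fix $\eta>0$ and put $x=4^k|J|$. Doob's inequality and Lemma 3.2, with $p=2$ and $p=6$, give
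$$P\Big(\max_{n\le2^k}S_n(J)>2+\eta\sqrt x\Big)\le C_\eta\,(2^kF(J))^3\min(x^{-1},x^{-3})=C_\eta\frac{F(J)^3}{|J|^{3/2}}\min(x^{1/2},x^{-3/2}).$$
The sum of the last minimum over $k\ge1$ is bounded uniformly in $J$. By Lemma 3.3 these probabilities are summable over all pairs $(k,J)$, so a.s. only finitely many of the events occur. For $2^{k-1}<n\le2^k$ and $J=J(I)$ we have $\sqrt x\le4n\sqrt{|I|}$. The supremum is therefore eventually at most $4\eta$. □

Let $Z_i=\min(X_i,1-X_i)$, and let $Z_{1:n}\le Z_{2:n}$ be the two smallest of $Z_1,\dots,Z_n$.

**Lemma 3.5.** We have $n^2Z_{1:n}\to\infty$ in probability and $n^2Z_{2:n}\to\infty$ a.s. If $\Lambda(f)<\infty$, then $n^2Z_{1:n}\to\infty$ a.s. Otherwise $\sum_nP(Z_n<a/n^2)=\infty$ for every $a>0$.

*Proof.* The distribution function $G$ of $Z_1$ has a square-integrable density $g$. As in (2), $P(n^2Z_{1:n}\le a)\le nG(a/n^2)\to0$. With $h_k=a4^{-k}$,
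$$P(Z_{2:2^{k+1}}\le h_k)\le 2a\frac{G(h_k)^2}{h_k}\le3a\int_{h_k}^{4h_k}\frac{G(x)^2}{x^2}\,dx.$$
This is summable by Hardy's inequality $\int_0^\infty G(x)^2x^{-2}dx\le4\|g\|^2$. Hence a.s. $n^2Z_{2:n}>a$ eventually.

Finally, $\Lambda(f)=\mathbb EZ_1^{-1/2}$. If this mean is finite, then $\max_{i\le n}Z_i^{-1/2}=o(n)$ a.s. If it is infinite, then $\sum_nP(Z_1^{-1/2}>n/\sqrt a)=\infty$. □

**Lemma 3.6.** For $a>0$ and a Borel set $B$, let $p_n(B,a)$ be the probability that $X_i\in B$ and $|X_i-X_j|<a/n^2$ for some distinct $i,j\le n$. Then
$$p_n(B,a)\le2a\|f\|\,\|f\mathbf 1_B\|.$$
If $B$ is a bounded interval with $F(B)>0$, then $\liminf p_n(B,a)>0$.

*Proof.* With $h=a/n^2$ we have $p_n\le n^2\int_{-h}^h\int_Bf(x)f(x+y)\,dx\,dy$. The Cauchy–Schwarz inequality gives the upper bound.

For the lower bound, divide $B$ into $m=\lfloor|B|/h\rfloor+1$ equal intervals with probabilities $\pi_i$. Let $Y$ count the pairs of observations sharing one of them. Then $\mathbb EY=\binom n2\sum\pi_i^2\ge\binom n2F(B)^2/m$ is bounded away from zero. Since $n\pi_i\le\sqrt a\|f\|$,
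$$\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2+n(n-1)(n-2)\sum\pi_i^3\le(1+2\sqrt a\|f\|)\,\mathbb EY+(\mathbb EY)^2.$$
Now use $P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2$. □

*Proof of Theorem 3.1.*

**Step 1: limit points.** Fix an outcome for which $n^2Z_{2:n}\to\infty$ and the conclusions of Lemma 3.4 and of the Glivenko–Cantelli theorem hold. Consider a subsequence along which $\tau_n\to t^*\in\bar\Delta_d$ and, for each cell $I_i$ of $\tau_n$, $n^2|I_i|$ converges in $[0,\infty]$. By compactness, consistency amounts to showing that $t^*\in T_d$ for all such subsequences.

Call a cell *short* if its limit is finite. Not all cells are short. A *run* is a maximal string of consecutive short cells. It is *outer* if it contains $I_0$ or $I_d$, and *inner* otherwise. Suppose there are $s$ inner and $b$ outer runs.

An inner run has at least two knots, with a common limit. An outer run has at least one knot, and its knots tend to $0$ or $1$. Different runs share no knot. Hence $t^*$ has at most $d-s-b$ distinct knots in $(0,1)$, and
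$$2s+b\le d,\qquad M(t^*)^2\le V_{d-s-b}.\tag{5}$$

For a cell $I$ that is not short, Lemma 3.4 gives $|F_n(I)-F(I)|/\sqrt{|I|}\to0$. Together these cells contribute at most $M(t^*)^2+o(1)$ to $M_n(\tau_n)^2$. Let $\Sigma_n$ be the contribution of the short cells. A fixed point of $T_d$ eventually belongs to $\Delta_{n,d}$, so (3) yields
$$V_d\le M(t^*)^2+\liminf\Sigma_n.\tag{6}$$

If $U$ is the union of a run, then $n\sqrt{|U|}$ is bounded. By (2), $nF(U)\to0$, and by Lemma 3.4, $nF_n(U)\le2+o(1)$. So each run eventually contains at most two observations, and each inner run contributes at most $4/(n^2\delta_n)$.

Since $n^2Z_{2:n}\to\infty$, the outer runs together eventually contain at most one observation. They contain none if
$$n^2Z_{1:n}\to\infty\quad\text{along the subsequence}.\tag{7}$$

**Step 2: consistency above the thresholds.** Assume (7) and $c>c_d$. If $s\ge1$, then (5) and (6) give $V_d\le V_{d-s}+4s/c<V_d$, a contradiction. Hence $s=0$ and $\Sigma_n=0$ eventually, so $t^*\in T_d$ by (6). For $d=1$ we always have $s=0$, and no condition on $c$ is needed.

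By Lemma 3.5 this proves (b). For general $f$, every deterministic subsequence has a further subsequence along which (7) holds a.s. This proves weak consistency when $c>c_d$ or $d=1$.

Now consider type II with $c>\tilde c_d$, without assuming (7). If $b\ge1$, then
$$V_d\le V_{d-s-1}+(4s+1)/c,\qquad 2s+1\le d.$$
If $2s+2\le d$, this contradicts $c>c_d$. If $d=2s+1$, it contradicts $c>(2d-1)/(V_d-V_s)$. Thus $b=0$, and the preceding argument gives $t^*\in T_d$. This is the positive assertion in (c).

**Step 3: the critical value.** Let $d\ge2$ and $c=c_d$, and let $T_1,\dots,T_{d-1}$ be finite. Let $D$ be the finite set consisting of $0$, $1$ and all knots of their points. Let $B$ be the $\zeta$-neighbourhood of $D$, and let $H_n$ be the complement of the event defining $p_n(B,2c)$.

Consider a subsequence as in Step 1 along which (7) holds and $H_n$ occurs. Suppose that $s\ge1$. By (6),
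$$M(t^*)^2\ge V_d-4s/c\ge V_{d-s}>V_{d-s-1}.$$
The distinct knots of $t^*$ in $(0,1)$ therefore form a point of $T_{d-s}$, and all runs eventually lie in $B$. A short cell containing two observations then has length at least $2c/n^2$. So each inner run contributes at most $2/c+o(1)$, whether its observations share a cell or not. Now (6) gives $V_d\le V_{d-s}+2s/c<V_d$, a contradiction. Hence $s=0$ and $t^*\in T_d$.

As in Step 2, $\rho_n\mathbf 1_{H_n}\to0$ in probability. By Lemma 3.6, $\limsup P(\rho_n>\eta)\le4c\|f\|\,\|f\mathbf 1_B\|$ for every $\eta>0$. Letting $\zeta\downarrow0$ proves weak consistency.

**Step 4: competing partitions.** Choose $\eta>0$ such that the closed $\eta$-neighbourhood of $T_d$ lies in $\Delta_d$. On this compact set $M_n\to M$ uniformly a.s. Thus, for each $\gamma>0$, a.s. for all large $n$,
$$\sup_{\Delta_{n,d}}M_n^2\ge V_d+\gamma\quad\Longrightarrow\quad\rho_n>\eta.\tag{8}$$

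Fix $a,\gamma>0$, integers $0\le s\le k\le d$ and $u\in T_k$. Let $E_n$ be the event that, for each $j\le s$, two of $X_1,\dots,X_{n-1}$ are less than $a/n^2$ apart and one of them is within $\zeta$ of $u_j$. If $s=0$, this event is certain. Otherwise split the observations into $s$ groups of size $\lfloor(n-1)/s\rfloor$, and apply Proposition 2.1 and Lemma 3.6, with constant $a/(4s^2)$, to each group. This gives $\liminf P(E_n)>0$ for every $\zeta>0$.

On $E_n$, replace each $u_j$, $j\le s$, by two knots at distance $a/n^2$ that enclose the corresponding pair. This produces $k+s$ knots. Each of the $s$ new cells contributes at least $4/a$ to $M_n^2$. Choose $\zeta$ sufficiently small. By continuity of $F$ and the Glivenko–Cantelli theorem, a.s. for large $n$ the other cells then contribute at least $V_k-\gamma$. This remains true if we also cut off an end cell of length $a/n^2$.

**Step 5: inconsistency.** Let $c<c_d$. Choose $1\le s\le d/2$ and $a$ with $c<a<4s/(V_d-V_{d-s})$. Apply Step 4 with $k=d-s$ and $2\gamma=V_k+4s/a-V_d$. For infinitely many $n$ we have $\delta_n<a/n^2$, and the constructed knots are then admissible for both types. By (8), $\limsup P(\rho_n>\eta)>0$. This completes (a).

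Let $\Lambda(f)=\infty$ and consider type I. Put $a=1/(V_d+1)$. By Lemma 3.5 and the second Borel–Cantelli lemma, a.s. $Z_n<a/n^2$ infinitely often. An end cell of length $a/n^2$ is admissible, and for these $n$ one of the two such cells contributes at least $V_d+1$. By (8), $P(\rho_n\to0)=0$.

Finally, let $\Lambda(f)=\infty$ and consider type II with $\bar c:=\limsup n^2\delta_n<\tilde c_d$. If $\bar c<c_d$, apply (a). Otherwise $d=2s+1$, and we can choose $a$ with $\bar c<a<(4s+1)/(V_d-V_s)$. Apply Step 4 with $k=s$ and $2\gamma=V_s+(4s+1)/a-V_d$. On $E_n\cap\{Z_n<a/n^2\}$ add an end cell of length $a/n^2$ containing $X_n$. For large $n$ this gives $d$ admissible knots with $M_n^2\ge V_d+\gamma$.

Put $q_n=P(Z_n<a/n^2)$, so that $\sum q_n=\infty$. The averages $\sum_{n\le N}q_n\mathbf 1_{E_n}/\sum_{n\le N}q_n$ lie in $[0,1]$, and their means have a positive lower limit. By bounded convergence they cannot tend to zero a.s., so $\sum q_n\mathbf 1_{E_n}=\infty$ with positive probability. Now $q_n\mathbf 1_{E_n}$ is the conditional probability of $E_n\cap\{Z_n<a/n^2\}$ given $X_1,\dots,X_{n-1}$. By Lévy's conditional Borel–Cantelli lemma, these events occur infinitely often with positive probability. Together with (8), this proves (c). □

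**Corollary 3.7.** Suppose in addition that $T_d=\{\tau\}$, and let $\alpha$ and $\alpha_n$ be the levels of $f_\tau$ and $f_{n,\tau_n}$. Then Theorem 3.1 also holds for the convergence $(\tau_n,\alpha_n)\to(\tau,\alpha)$.

*Proof.* The cells of $\tau$ have positive length. By continuity of $F$ and the Glivenko–Cantelli theorem, $\tau_n\to\tau$ implies $\alpha_n\to\alpha$ in the same mode. □

**Remark 3.8.** Theorem 3.1 does not decide strong consistency at the critical values, or for sequences oscillating across $\tilde c_d$ in (c). Nor does it decide weak consistency at $c=c_d$ when some $T_k$, $k<d$, is infinite.

**Remark 3.9.** Several ingredients have classical roots. Poisson limits for close pairs were obtained by Silverman and Brown [9], and Lemma 3.6 is an elementary substitute for them. The condition $\Lambda(f)<\infty$ is of the kind familiar from weighted Glivenko–Cantelli theorems, see Wellner [11]. The first bound in Lemma 3.3 is a dyadic form of Duren's extension of Carleson's theorem [2]. Kanazawa [4] proves weak consistency for a related estimator, based on the Hellinger distance, under smoothness assumptions.

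## 4. AN INCREASING NUMBER OF STEPS

In this section $\Delta_{n,d}$ is of type II, $d$ may depend on $n$, and (A) is not needed. Put
$$\hat f_n=f_{n,\tau_n},\qquad\epsilon_n=\frac{d+1}{n^2\delta_n}.$$

**Theorem 4.1.** For every density $f\in L^2$, all $n,d\ge1$ and $0<\delta_n<1/(d+1)$,
$$\big(\mathbb E\|\hat f_n-f\|^2\big)^{1/2}\le\inf_{t\in\Delta_{n,d}}\|f-f_t\|+C\big(\epsilon_n+\|f\|\sqrt{\epsilon_n}\big)^{1/2}.$$

The proof uses two maximal inequalities.

**Lemma 4.2.** For $e>0$, let $W_n(e)^2$ be the supremum of $\sum_{I\in\pi}\{F_n(I)-F(I)\}^2/|I|$ over all finite families $\pi$ of disjoint intervals in $(0,1]$ with $\sum_{I\in\pi}|I|^{-1}<n^2e$. Then
$$\mathbb EW_n(e)^2\le C(e+\|f\|\sqrt e).$$

*Proof.* At most three disjoint intervals $I$ have the same block $J(I)$. For $K\ge3$, the inequality $x^2\le2K^2+2(|x|-K)_+^2$ therefore gives
$$W_n(e)^2\le2K^2e+\frac{24}{n^2}\sum_J\frac{(S_n(J)-K)_+^2}{|J|}.$$
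Since $(S-K)_+^2\le\min\{S^2,(S-2)_+^6/(K-2)^4\}$, Lemma 3.2 yields
$$\mathbb E(S_n(J)-K)_+^2\le CK^2\phi\big(nF(J)/K^2\big).$$
Lemma 3.3 with $\lambda=n/K^2$ now gives $\mathbb EW_n(e)^2\le2K^2e+C\|f\|^2/K^2$. Take $K^2=9+\|f\|/\sqrt e$. □

**Lemma 4.3.** For $x\in(0,1)$ and $0<\theta\le1$, let $\xi(x,\theta)$ be the supremum of $(|\nu_n(L)|-\theta nF(L))_+$ over intervals $L\subseteq(0,1]$ with an endpoint at $x$. Then $\mathbb E\xi(x,\theta)\le C/\theta$.

*Proof.* Treat the two sides of $x$ separately. On one side, let $J_k$ be the largest such interval with $nF(J_k)\le2^k/\theta^2$. The supremum on this side is at most
$$S_n(J_0)+\sum_{k\ge1}\big(S_n(J_k)-2^{k-1}/\theta\big)_+.$$
By Lemma 3.2, $\mathbb ES_n(J_0)\le C/\theta$ and $\mathbb ES_n(J_k)^6\le C8^k/\theta^6$. As $(S-y)_+\le S^6/y^5$, the $k$th summand has mean at most $C4^{-k}/\theta$. □

*Proof of Theorem 4.1.* Fix $t\in\Delta_{n,d}$, and let $g=f_t$ have levels $a_0,\dots,a_d\ge0$. Put
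$$x=\|\hat f_n-f\|,\qquad y=\|g-f\|,\qquad r^2=\epsilon_n+\|f\|\sqrt{\epsilon_n}.$$
The number $M_n(t)^2$ is the maximum of $2\int h\,dF_n-\|h\|^2$ over step functions $h$ with knots $t$, and the maximum is attained at $f_{n,t}$. Hence (3) implies
$$x^2\le y^2+2\int(\hat f_n-g)\,d(F_n-F)+n^{-2}.\tag{9}$$

The common refinement of $t$ and $\tau_n$ may have arbitrarily short cells, so we move the knots of $g$. Let $u_i$ be the knot of $\tau_n$ within $\delta_n/4$ of $t_i$ if there is one, and let $u_i=t_i$ otherwise. Let $\tilde g$ have knots $u_i$ and levels $a_i$. Then $|\tilde g-g|=\sum_ij_i\mathbf 1_{L_i}$, where $j_i=|a_i-a_{i-1}|$ and $L_i$ is the interval between $t_i$ and $u_i$.

The intervals of length $2|L_i|$ centred at the $t_i$ are disjoint. On the $i$th of them, $\hat f_n$ is constant and $g$ jumps by $j_i$ at the midpoint. So this interval contributes at least $j_i^2|L_i|/2$ to $\|\hat f_n-g\|^2$. It follows that
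$$\|\tilde g-g\|\le\sqrt2\,(x+y),\qquad\|\hat f_n-\tilde g\|\le3(x+y).\tag{10}$$

The function $\hat f_n-\tilde g$ is constant on each of at most $2d+1$ cells, all longer than $\delta_n/4$. The Cauchy–Schwarz inequality gives
$$\Big|\int(\hat f_n-\tilde g)\,d(F_n-F)\Big|\le3W_n(8\epsilon_n)(x+y).\tag{11}$$

Next fix $\kappa\in(0,1]$. For the indices with $j_i>0$, put $m_i=\max(a_{i-1},a_i)$ and $\theta_i=\kappa j_i/m_i\le\kappa$. Let $\Xi=n^{-1}\sum_ij_i\,\xi(t_i,\theta_i)$. Since $F(L_i)\le m_i|L_i|+\int_{L_i}|f-g|$,
$$\Big|\int(\tilde g-g)\,d(F_n-F)\Big|\le\sum_ij_i\theta_iF(L_i)+\Xi\le\kappa\|\tilde g-g\|^2+\kappa y\|\tilde g-g\|+\Xi.\tag{12}$$
By Lemma 4.3 and the Cauchy–Schwarz inequality,
$$\mathbb E\,\Xi\le\frac{C}{n\kappa}\sum_ia_i\le\frac{C}{n\kappa}\|g\|\sqrt{\frac{d+1}{\delta_n}}\le\frac{Cr^2}{\kappa}.$$

Let $z=(\mathbb Ex^2)^{1/2}$, which is finite because $\hat f_n\le1/\delta_n$. Combining (9)–(12), Lemma 4.2 and $n^{-2}\le r^2$, we obtain
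$$z^2-y^2\le C\big\{r(z+y)+\kappa(z+y)^2+r^2/\kappa\big\}.$$
If $z+y\le r$, then $z\le y+r$. Otherwise take $\kappa=r/(z+y)$ and divide by $z+y$ to get $z\le y+Cr$. Finally take the infimum over $t$. □

The resulting condition for consistency is necessary for each individual density.

**Corollary 4.4.** Let $d=d_n\to\infty$, and fix any density $f\in L^2$. The following are equivalent:

1. $\epsilon_n\to0$.
2. $\mathbb E\|\hat f_n-f\|^2\to0$.
3. $\|\hat f_n-f\|\to0$ in probability.

*Proof.* Equidistant knots are admissible, and $f_t\to f$ in $L^2$ as the mesh tends to zero. So 1 implies 2 by Theorem 4.1, and clearly 2 implies 3.

Assume 3, and suppose that $\epsilon_n\ge\epsilon>0$ along a subsequence. Let $m\ge d+1$ be the largest integer below $1/\delta_n$, and put $h=1/m\in(\delta_n,2\delta_n]$ and $q=\lfloor d/3\rfloor$. Then $(nh)^2\le4/\epsilon$, and eventually $q/(n^2h)\ge\epsilon/7$. We may assume that $nh\to\lambda<\infty$.

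Let $\bar f_n$ be the histogram on the regular grid with $m$ cells. Put $k=\min(q,\lfloor\sqrt n\rfloor)$, and let $g_n$ be the histogram with knots $\lfloor im/k\rfloor h$, $1\le i<k$. Its cells have lengths between $1/(2k)$ and $2/k$. Its bias tends to zero and its integrated variance is at most $2k/n$, so $\mathbb E\|g_n-f\|^2\to0$.

Let $A$ be a union of at most $q$ grid cells. Adding their endpoints to the knots of $g_n$ gives a histogram $g_{n,A}$ with at most $d$ knots, which equals $\bar f_n$ on $A$. Further grid points complete these knots to a point of $\Delta_{n,d}$. A histogram is the orthogonal projection of each of its refinements, so
$$\|g_{n,A}-g_n\|^2=\|g_{n,A}\|^2-\|g_n\|^2\le\|\hat f_n\|^2+n^{-2}-\|g_n\|^2.$$
The right-hand side tends to zero in probability. Consequently
$$\max_A\|(\bar f_n-f)\mathbf 1_A\|\to0\quad\text{in probability}.\tag{13}$$

If $\lambda=0$, put $q'=\min(q,n)$ and let $A$ consist of the grid cells containing $X_1,\dots,X_{q'}$. Then $|A|\le q'h\to0$, so $\|f\mathbf 1_A\|\to0$. But $\|\bar f_n\mathbf 1_A\|^2\ge F_n(A)^2/|A|\ge q'/(n^2h)$ stays away from zero, contradicting (13).

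If $\lambda>0$, then $q/m$ stays away from zero. A bounded number of sets $A$ cover $(0,1]$, and (13) gives $\|\bar f_n-f\|\to0$ in probability. The total probability $Y$ of the grid cells without observations satisfies $Y\le\min(1,\|\bar f_n-f\|)$, so $\mathbb EY\to0$. However, if $\pi_i$ are the cell probabilities, Jensen's inequality and (2) give for large $n$
$$\mathbb EY=\sum_i\pi_i(1-\pi_i)^n\ge\Big(1-\sum_i\pi_i^2\Big)^n\ge(1-h\|f\|^2)^n\to e^{-\lambda\|f\|^2}>0.$$
This is again a contradiction. □

In the following range, no estimator improves on the order of the remainder in Theorem 4.1.

**Proposition 4.5.** Let $\max(2,\sqrt{\epsilon_n})\le L\le(2d\delta_n)^{-1/2}$. Over the step densities with knots in $\Delta_{n,d}$ and $\|f\|\le L$, the minimax squared $L^2$-risk is at least $L\sqrt{\epsilon_n}/512$. The maximal risk of $\hat f_n$ over this class is at most $CL\sqrt{\epsilon_n}$.

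*Proof.* The upper bound follows from Theorem 4.1. For the lower bound put $h=2\delta_n$, $b=L/(4\sqrt{dh})$ and $\theta=(4nbh)^{-1/2}$. Then $dh\le1/4$, $bdh\le1/4$ and $\theta\le1$. For $\sigma\in\{0,1\}^d$, take the level $b(1+\theta\sigma_i)$ on $((i-1)h,ih]$, and spread the remaining mass, which is at least $1/2$, uniformly over $(dh,1]$. The squared norm is at most $L^2/4+4/3\le L^2$.

Changing one $\sigma_i$ gives a $\chi^2$-divergence of at most $(\theta bh)^2\{(bh)^{-1}+2\}\le1/(2n)$. By Pinsker's inequality, the two laws of the sample are within $1/2$ in total variation. Assouad's lemma [10, Theorem 2.12] then says that, for every estimator of $\sigma$, the expected number of wrong coordinates is at least $d/4$ for some $\sigma$. Given a density estimator, estimate $\sigma_i$ by the level nearer to it in $L^2$ on the $i$th cell. Each error costs at least $\theta^2b^2h/4$, so the maximal risk is at least $db/(64n)\ge L\sqrt{\epsilon_n}/512$. □

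**Remark 4.6.** Sufficient conditions for the convergence of histograms with general data-dependent cells are given by Zhao, Krishnaiah and Chen [12] in $L^r$ and by Lugosi and Nobel [5] in $L^1$. The sufficiency part of Corollary 4.4 is of this familiar kind. What we add is the risk bound and the converse for every density.

Oracle inequalities in $L^2$ without boundedness are known for other procedures, notably wavelet thresholding [8] and the non-constructive test-based estimators of Birgé [1]. Theorem 4.1 concerns plain least squares over a continuum of partitions, and has leading constant one and no logarithmic factor. Proposition 4.5 adapts a lower bound of Birgé [1, Proposition 2] to our class. For bounded $f$ and very small $\delta_n$, risk bounds involving $\|f\|_\infty$ may be smaller than ours.

## 5. EXAMPLES

The simulation in [3] uses $d=2$ and the density with levels $1/2,\ 2,\ 3/4$ and knots $1/4,\ 1/2$. Here $V_2=\|f\|^2=43/32$. With one knot, $M^2$ is convex on each interval where $f$ is constant. Its values at $0,\ 1/4,\ 1/2,\ 1$ are $1,\ 13/12,\ 17/16,\ 1$. Hence $T_1=\{1/4\}$, $V_1=13/12$ and
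$$c_2=\frac{4}{43/32-13/12}=\frac{384}{25}=15.36.$$
For $\delta_n\to0$, both estimators are therefore weakly consistent if and only if $\liminf n^2\delta_n\ge15.36$. They are strongly consistent if the inequality is strict. In particular, $\delta_n=16/n^2$ gives strong consistency, while $\delta_n=15/n^2$ does not even give weak consistency.

The density proportional to $x^{-1/2}/\log(e/x)$ is square-integrable and has $\Lambda(f)=\infty$, so case (c) of Theorem 3.1 does occur. For $d=1$, its type I estimator is weakly consistent, although $P(\rho_n\to0)=0$. Its type II estimator with $\delta_n=c/n^2$ is weakly consistent for every $c>0$. It is strongly consistent if $c>1/(V_1-1)$ and is not if $c<1/(V_1-1)$.

## REFERENCES

[1] L. Birgé: Model selection for density estimation with $\mathbb L_2$-loss. Probab. Theory Related Fields *158* (2014), 533–574. arXiv:0808.1416.

[2] P. L. Duren: Extension of a theorem of Carleson. Bull. Amer. Math. Soc. *75* (1969), 143–146.

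[3] D. Ferger and J. Venz: Density estimation via best $L^2$-approximation on classes of step functions. Kybernetika *53* (2017), 198–219.

[4] Y. Kanazawa: An optimal variable cell histogram. Comm. Statist. Theory Methods *17* (1988), 1401–1422.

[5] G. Lugosi and A. Nobel: Consistency of data-driven histogram methods for density estimation and classification. Ann. Statist. *24* (1996), 687–706.

[6] P. Massart: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. *18* (1990), 1269–1283.

[7] F. Nazarov, S. Treil and A. Volberg: The Bellman functions and two-weight inequalities for Haar multipliers. J. Amer. Math. Soc. *12* (1999), 909–928.

[8] P. Reynaud-Bouret, V. Rivoirard and C. Tuleau-Malot: Adaptive density estimation: a curse of support? J. Statist. Plann. Inference *141* (2011), 115–139.

[9] B. Silverman and T. Brown: Short distances, flat triangles and Poisson limits. J. Appl. Probab. *15* (1978), 815–825.

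[10] A. B. Tsybakov: Introduction to Nonparametric Estimation. Springer, New York 2009.

[11] J. A. Wellner: A Glivenko–Cantelli theorem and strong laws of large numbers for functions of order statistics. Ann. Statist. *5* (1977), 473–480.

[12] L. C. Zhao, P. R. Krishnaiah and X. R. Chen: Almost sure $L_r$-norm convergence for data-based histogram density estimates. Theory Probab. Appl. *35* (1990), 396–403.
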